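# When Can a Dominance Relation Replace the Lower Level? A Black-Box Characterization for Bilevel Multiobjective Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** A bilevel multiobjective problem can sometimes be reduced to a single-level problem by changing the dominance relation. We determine when this is possible in a finite black-box model. Auxiliary variables are allowed, outcomes are computed from few evaluations of the data, and each of sufficiently many upper-level decisions may lead to any lower-level problem of a given family. Transitive reductions exist for all upper-level objectives if and only if lower-level efficiency has exact optimality conditions using the same number of evaluations. Without transitivity, and up to polynomial factors, reductions exist if and only if it has *randomized* optimality conditions. The gap is exponential for lower-level problems solvable by multistart local search. We also prove a counterpart for continuous data on compact sets, in which the leader has one additional variable and the reformulations are σ-compact.

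**Keywords** Two-level optimization · Multiobjective programming · Binary relations · Optimality conditions · Query complexity

## 1 Introduction

In a bilevel problem, a leader optimizes over those decisions that contain an optimal response of a follower [1]. Many solution methods begin by removing this hierarchy. The usual way is to replace the follower's problem by optimality conditions or duality, which requires convexity or similar structure; see, e.g., [2–4].

Multiobjective optimization suggests another way. Fülöp [5] and Eichfelder [6] represented the feasible set of a bilevel problem as an efficient set. Fliege and Vicente [7] and Ivanenko and Plyasunov [8] did the same for the solution set by changing the dominance relation. Their relation, however, tests lower-level optimality in each comparison.

Ruuska, Miettinen, and Wiecek [9] extended these results to multiple objectives at both levels and looked for relations that depend only on the two outcomes being compared. They gave sufficient conditions for such a relation to yield a reduction, one of which is transitivity. Their candidate relation is cyclic in general but transitive in two special cases. It was left open which other problems have a suitable relation, and whether the two special cases have a reducible common formulation. Hardness results [10–12] restrict what can be expected for general problems, but they do not identify the reducible classes or the role of transitivity.

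In this paper, we give necessary and sufficient conditions in a finite black-box model. Each of $L+1$ upper-level decisions leads to an arbitrary member of a family of lower-level problems. A reduction computes $m$-bit outcomes from $q$ evaluations each and compares them pairwise. For arbitrary upper-level objectives, the results are as follows.

1. If $L>qm$, transitive reductions yield necessary and sufficient optimality conditions that use $q$ evaluations. Conversely, such conditions yield reductions with the ordinary Pareto order (Theorem 3.1).
2. If $L\ge 4q$, arbitrary reductions yield randomized optimality conditions with error at most $qm/L$. Conversely, conditions with error $1/2$ yield exact, deterministic reductions with polynomial overhead (Theorem 4.1).
3. For followers with $n$ binary variables that are solvable by multistart descent, and $L=2^n$, there are acyclic reductions with $q=O(n^3)$ and $m=O(n)$. For some upper-level objective, every transitive reduction has $qm\ge 2^{n-1}$ (Proposition 5.3).

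In this model, therefore, a transitive relation achieves nothing that optimality conditions cannot, whereas a nontransitive one gains precisely the power of randomization. The first two results also cover upper-level objectives aligned with the lower level, as in the first special case of [9].

Our tools come from complexity theory. Exact conditions are certificates in the sense of [13, 14], and randomized conditions are a query version of Arthur–Merlin proofs [15]. Lower bounds that exploit many independent subproblems go back at least to Baker and Selman [16]. We adapt the halving argument for tournaments [17] and the coding lemma of Paturi, Pudlák, and Zane [18]; see also [19]. To our knowledge, the resulting characterizations are new.

The model is defined in Section 2. Sections 3 and 4 treat transitive and arbitrary relations, and Section 5 applies the results to special cases. Continuous data are considered in Section 6, and Section 7 concludes.

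## 2 Problem Formulation

For vectors, $\bar u\le u$ is understood componentwise, and $\bar u\lneq u$ means that $\bar u\le u$ and $\bar u\ne u$. Given an irreflexive relation $\prec$, we say that $\bar w$ *dominates* $w$ if $\bar w\prec w$. The set of nondominated elements of a set $W$ is denoted by $N(W,\prec)$.

Let $X$ be the set of feasible decisions $x=(x_u,x_l)$, and let $f_u$ and $f_l$ be the vector-valued objective functions of the leader and the follower. The *induced set* $X_I$ consists of those $x\in X$ for which no $\bar x\in X$ satisfies $\bar x_u=x_u$ and $f_l(\bar x)\lneq f_l(x)$. The optimistic bilevel multiobjective problem is

$$\min f_u(x)\quad\text{subject to}\quad x\in X_I. \tag{1}$$

Its efficient set is denoted by $S$, and $x_u$ is an *optimal leader decision* if $x\in S$ for some $x_l$. By [9, Theorem 3.3], $S$ is the nondominated set of $X$ under the relation

$$\bigl(\bar x_u=x_u\wedge f_l(\bar x)\lneq f_l(x)\bigr)\vee\bigl(\bar x\in X_I\wedge f_u(\bar x)\lneq f_u(x)\bigr). \tag{2}$$

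The following model is used in Sections 3–5. Let $Y$ and $V$ be finite sets. A *lower-level problem* is a map $\varphi\colon Y\to V$. The *answer* $\varphi(y)$ tells whether $y$ is feasible and, if so, gives the value of $f_l$ and a real vector $a$ of *attributes*. It may contain further information, such as derivatives. Let $\mathcal F$ be a nonempty family of lower-level problems, each with a feasible decision, and let $A$ be the set of attribute vectors that occur.

The upper-level decisions are $0,1,\dots,L$, where $L\ge1$. An *instance* is any tuple $\Phi=(\varphi_0,\dots,\varphi_L)\in\mathcal F^{L+1}$. The upper-level objective is

$$f_u(x)=h(x_u,a(x)),$$

where the known function $h\colon\{0,\dots,L\}\times A\to\mathbb R^{p_u}$ is nondecreasing in its second argument.

The attributes express what is known about the leader's interest in the response. If $Y\subset\mathbb R^n$ and $a(x)=(x_l,-\sum_j x_{l,j})$, then distinct attribute vectors are incomparable and $f_u$ is arbitrary. We call this the *unrestricted case*. The number

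$$b:=\lceil\log_2((L+1)|Y||V|)\rceil$$

bounds the number of bits needed to record a decision together with its answer.

**Definition 2.1** Let $q,m\ge1$ be integers. A *$(q,m)$-reduction* for $h$ consists of the following objects, none of which depends on the instance:

- a set $W$ of at most $2^m$ *outcomes*, each of which *names* an upper-level decision;
- an irreflexive relation $\prec$ on $W$;
- a set $Z$ of single-level decisions and, for each $z\in Z$, a deterministic procedure that reads at most $q$ answers $\varphi_i(y)$ and then either rejects $z$ or returns an outcome.

Let $W(\Phi)$ be the set of outcomes returned on $\Phi$. For every $\Phi$, the set $N(W(\Phi),\prec)$ must be nonempty, and its members must name optimal leader decisions. The reduction is *complete* if they always name all optimal leader decisions. It is *transitive* (*acyclic*) if $\prec$ is transitive (acyclic) on each set $W(\Phi)$.

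The set $Z$ is arbitrary, so $z$ may contain multipliers, additional points, or any other auxiliary variables. As in [9, Theorem 4.1], transitivity is required only within each instance. We count evaluations and bits, but not computing time.

**Definition 2.2** A *view* is a partial map from $Y$ to $V$. A *$q$-point condition* is a set of views, each defined on at most $q$ points, and $\varphi$ *satisfies* the condition if it extends one of them. Let $\mathcal G\subset\mathcal F$.

- A condition is *necessary* for $\mathcal G$ if every member of $\mathcal G$ satisfies it.
- It is *exact* for $\mathcal G$ if, in addition, no other member of $\mathcal F$ satisfies it.
- A *random $q$-point condition* for $\mathcal G$ with *error* $\varepsilon$ is a probability distribution on necessary $q$-point conditions, under which each member of $\mathcal F\setminus\mathcal G$ satisfies the sampled condition with probability at most $\varepsilon$.

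For $\alpha\in A$, let $\mathcal F_\alpha$ consist of the problems in $\mathcal F$ that have an efficient decision with attribute vector $a\le\alpha$. In the unrestricted case, these are the problems for which a given $y$ is efficient, so conditions for $\mathcal F_\alpha$ are optimality conditions in the usual sense.

The lower bounds use the scalar, nondecreasing objectives

$$h_\alpha(i,a):=\begin{cases}1,& i=0,\\ 0,& i\ge1\text{ and }a\le\alpha,\\ 2,&\text{otherwise.}\end{cases} \tag{3}$$

If none of $\varphi_1,\dots,\varphi_L$ belongs to $\mathcal F_\alpha$, then $0$ is the only optimal leader decision for (3). Otherwise, $0$ is not optimal.

We write $\Phi[i,\psi]$ for the instance obtained from $\Phi$ by replacing $\varphi_i$ with $\psi$.

**Lemma 2.1** *Fix a $(q,m)$-reduction, an instance $\Phi$, an index $i$, and an outcome $w$. There is a $q$-point condition that $\psi\in\mathcal F$ satisfies if and only if some outcome in $W(\Phi[i,\psi])$ dominates $w$.*

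*Proof* Whenever a procedure returns an outcome dominating $w$ on some instance $\Phi[i,\psi]$, include the view of $\psi$ that it has read. The procedure behaves identically for every problem extending this view. □

## 3 Transitive Relations

The first theorem states that transitive reductions and exact conditions are interchangeable, with no loss in the number of evaluations.

**Theorem 3.1**

*(a) If every $\mathcal F_\alpha$ has an exact $q$-point condition, then every $h$ has a complete transitive $(q,b)$-reduction whose relation is the Pareto order on the values of $h$. Its nondominated outcomes give exactly the pairs $(x_u,f_u(x))$ with $x\in S$, and in the unrestricted case they give $S$ itself.*

*(b) If $h_\alpha$ has a transitive $(q,m)$-reduction and $L>qm$, then $\mathcal F_\alpha$ has an exact $q$-point condition.*

*Proof*

1. To prove (a), let $z=(i,\alpha,c)$, where $c$ is a view in the condition for $\mathcal F_\alpha$. Return $(i,\alpha)$ if $\varphi_i$ extends $c$, and reject otherwise. Compare outcomes by applying $\lneq$ to the values of $h$.

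   Every $x\in X_I$ gives the outcome $(x_u,a(x))$, whose value is $f_u(x)$. Conversely, for every returned outcome $(i,\alpha)$ there is an $x\in X_I$ with $x_u=i$ and $f_u(x)\le h(i,\alpha)$. If the outcome is nondominated, then equality holds and $x\in S$. For the same reasons, the outcome of any $x\in S$ is nondominated. In the unrestricted case, $\alpha$ determines $x_l$.

2. To prove (b), let $\mathcal D:=\mathcal F\setminus\mathcal F_\alpha$. If $\mathcal D$ is empty, the empty view suffices. Otherwise, fix $\varphi_0$ and call an instance *negative* if $\varphi_1,\dots,\varphi_L\in\mathcal D$. Call a set of outcomes *compatible* if it is contained in $W(\Phi)$ for some negative $\Phi$. We choose outcomes $w_j\in W_{j-1}$ successively, where
$$W_j:=\{w: w\prec w_1,\dots,w\prec w_j,\ \text{and }\{w_1,\dots,w_j,w\}\text{ is compatible}\}.$$
   The set $W_0$ is nonempty. Suppose that $W_{j-1}$ is nonempty, and for $v\in W_{j-1}$ let
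$$P(v):=\{w\in W_{j-1}: w\prec v\text{ and }\{w_1,\dots,w_{j-1},v,w\}\text{ is compatible}\}.$$
   We cannot have both $w\in P(v)$ and $v\in P(w)$, because transitivity on an instance producing both would give $v\prec v$. Hence $\sum_v|P(v)|\le\binom{|W_{j-1}|}{2}$, and we may choose $w_j$ with $|P(w_j)|\le(|W_{j-1}|-1)/2$.

   Since $W_j=P(w_j)$, the number $|W_j|+1$ is at least halved in each step. The process therefore ends with $W_k=\emptyset$, where $2^k\le2^m+1$. Thus $k\le m$.

3. The set $\{w_1,\dots,w_k\}$ is compatible, so $k$ procedures return these outcomes on some negative instance $\Phi$. Together they read at most $qk<L$ answers. Hence there is an index $i\ge1$ such that none of them reads $\varphi_i$. It follows that
$$w_1,\dots,w_k\in W(\Phi[i,\psi])\quad\text{for all }\psi\in\mathcal F.$$

4. Let $\psi\in\mathcal D$ and assume, to the contrary, that some $w\in W(\Phi[i,\psi])$ dominates $w_k$. Since $w_k\prec w_j$ for $j<k$, transitivity gives $w\prec w_j$ for all $j\le k$. The instance is negative, so $w\in W_k$, a contradiction. Thus $w_k$ is nondominated on $\Phi[i,\psi]$, and by (3) it names $0$.

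5. If $\psi\in\mathcal F_\alpha$, then $0$ is not optimal for $\Phi[i,\psi]$, so $w_k$ is dominated on that instance. Hence the condition given by Lemma 2.1 for $w_k$ is exact for $\mathcal F_\alpha$. □

Part (b) assumes only that the reduction finds some optimal leader decision for a scalar objective with three values. Combined with part (a), it shows that when $L>qm$, transitive reductions for these objectives can be replaced by the Pareto order, for all objectives and with the same $q$.

## 4 Nontransitive Relations

We now drop transitivity. The relation then no longer has to establish the efficiency of a response. It only needs a test that all efficient responses pass and that the others usually fail.

**Theorem 4.1**

*(a) If every $\mathcal F_\alpha$ has a random $q$-point condition with error $1/2$, then every $h$ has a complete $((b+1)q+1,\,2b+1)$-reduction. On every instance, its nondominated outcomes give exactly the set $S$.*

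*(b) If $h_\alpha$ has a $(q,m)$-reduction and $L\ge4q$, then $\mathcal F_\alpha$ has a random $q$-point condition with error $qm/L$.*

Part (b) requires two lemmas. The first is a weighted form of the coding lemma of [18], and the proof follows their idea. A *cylinder* in $D^L$ is a set obtained by fixing some of the coordinates.

**Lemma 4.1** *Let $\mu$ be a probability distribution with full support on a finite set $D$. Let the complement of $B\subset D^L$ be a union of cylinders, each fixing at most $q$ coordinates. For $\xi\in B$, let $s_i(\xi)$ be the probability that $\xi$ leaves $B$ when $\xi_i$ is redrawn from $\mu$. Then*

$$\sum_{\xi\in B}\mu^L(\xi)\exp\Bigl(\frac1q\sum_{i=1}^L s_i(\xi)\Bigr)\le1 .$$

*Proof*

1. Fix an ordering $\sigma$ of the coordinates and draw them in this order. Call a value *forbidden* if, together with the values already drawn, it matches all fixed coordinates of one of the cylinders. Draw each value from $\mu$ conditioned on not being forbidden, and stop if this is impossible.

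   For $\xi\in B$, let $\beta_i(\xi,\sigma)$ be the measure of the values forbidden at $i$ when the earlier values agree with $\xi$. The value $\xi_i$ is not forbidden, so $\xi$ is drawn with probability
$$\mu^L(\xi)\prod_i(1-\beta_i(\xi,\sigma))^{-1}\ge\mu^L(\xi)\exp\sum_i\beta_i(\xi,\sigma).$$
   These probabilities sum to at most one.

2. Suppose that replacing $\xi_i$ by $d$ moves $\xi$ out of $B$. The new point lies in one of the cylinders, and this cylinder fixes coordinate $i$. For a uniformly random $\sigma$, the index $i$ comes last among its fixed coordinates with probability at least $1/q$, and then $d$ is forbidden. Hence the mean of $\beta_i(\xi,\sigma)$ is at least $s_i(\xi)/q$. Averaging part 1 over $\sigma$ and applying Jensen's inequality gives the result. □

**Lemma 4.2** *Let $\mathcal G\subset\mathcal F$, fix $\varphi_0$, and consider a $(q,m)$-reduction with $L\ge4q$. Suppose that some nondominated outcome names $0$ if and only if none of $\varphi_1,\dots,\varphi_L$ belongs to $\mathcal G$. Then $\mathcal G$ has a random $q$-point condition with error $qm/L$.*

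*Proof* We may assume that $\mathcal F\setminus\mathcal G$ is nonempty. There are finitely many problems and conditions. By the minimax theorem, it is enough to find, for each distribution $\mu$ on $\mathcal F\setminus\mathcal G$, a necessary $q$-point condition that is satisfied with $\mu$-probability at most $qm/L$. Let $D$ be the support of $\mu$, and regard the elements of $D^L$ as instances with the fixed $\varphi_0$.

1. Every instance in $D^L$ has a nondominated outcome naming $0$. Hence some outcome $w$ naming $0$ belongs to $N(W(\Phi),\prec)$ for all $\Phi$ in a set $B'\subset D^L$ with $\mu^L(B')\ge2^{-m}$.

2. Let $B\supset B'$ be the set of instances in $D^L$ on which no returned outcome dominates $w$. A procedure reads at most $q$ answers, so Lemma 4.1 applies to $B$. Restricting the sum to $B'$, we find an instance $\Phi\in B'$ with
$$\sum_i s_i(\Phi)\le qm\ln2 .$$

3. Fix a procedure that returns $w$ on $\Phi$. It leaves at least $L-q$ of the problems $\varphi_1,\dots,\varphi_L$ unread. For one of these indices $i$,
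$$s_i(\Phi)\le\frac{qm\ln2}{L-q}\le\frac{qm}{L}.$$

4. Take the condition of Lemma 2.1 for $\Phi$, $i$, and $w$. Its $\mu$-probability is $s_i(\Phi)$. If $\psi\in\mathcal G$, then $w$ is still returned on $\Phi[i,\psi]$. Since it names $0$, it must be dominated there. Hence the condition is necessary for $\mathcal G$. □

*Proof of Theorem 4.1* Part (b) follows from (3) and Lemma 4.2 with $\mathcal G=\mathcal F_\alpha$. We prove (a).

1. For each $\alpha$, form the conjunction of $b+1$ independent samples of the random condition. This is a necessary $(b+1)q$-point condition with error $2^{-b-1}$. Call the resulting list of conditions a *table*. A table is *sound* for $\Phi$ if, for all $i$ and $\alpha$, the problem $\varphi_i$ satisfies the condition for $\alpha$ only when $\varphi_i\in\mathcal F_\alpha$. There are at most $2^b$ pairs $(i,\alpha)$, so a random table is sound for a given instance with probability at least $1/2$.

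2. As in [20], we now fix the random choices. Among $2^b$ independent tables, none is sound for a given instance with probability at most $2^{-2^b}$. The number of instances is at most $|V|^{(L+1)|Y|}<2^{2^b}$. Hence there are $2^b$ tables such that every instance has a sound one. Number them by the residues $r$ modulo $2^b$.

3. Let $z=(r,x,c)$, where $c$ is any view with at most $(b+1)q$ points. The procedure reads the answer at $x$ and rejects $z$ if $x$ is infeasible. It sets $\kappa=1$ if $c$ belongs to the condition for $a(x)$ in table $r$ and $\varphi_{x_u}$ extends $c$, and it sets $\kappa=0$ otherwise. The outcome is $(r,x,\varphi_{x_u}(x_l),\kappa)$ and names $x_u$. Let $\bar w\prec w$ mean that
$$\bigl(\bar x_u=x_u\wedge f_l(\bar x)\lneq f_l(x)\bigr)\vee\bigl(\bar r=r\wedge\bar\kappa=1\wedge f_u(\bar x)\lneq f_u(x)\bigr). \tag{4}$$

4. Let an outcome with components $r$ and $x$ be nondominated. The first clause of (4) gives $x\in X_I$. Since the conditions are necessary, every $\bar x\in X_I$ has an outcome with $\bar r=r$ and $\bar\kappa=1$. The second clause therefore gives $x\in S$.

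5. Conversely, let $x\in S$ and take an outcome with components $r$ and $x$, where table $r$ is sound. The first clause of (4) cannot hold. If the second one held, soundness would give an $\hat x\in X_I$ with $\hat x_u=\bar x_u$ and $a(\hat x)\le a(\bar x)$. Then $f_u(\hat x)\le f_u(\bar x)\lneq f_u(x)$, contradicting $x\in S$. Hence the outcome is nondominated. □

Relation (4) is relation (2) with the test $\bar x\in X_I$ replaced by a necessary condition. The search for a sound table is left to the single-level problem. In the unrestricted case, cycles can also be avoided.

**Proposition 4.1** *In the unrestricted case and under the assumption of Theorem 4.1(a), every $h$ has a complete acyclic $(2(b+1)q+3,\,2b+1)$-reduction.*

*Proof* Use the tables and procedures above, but reject $z$ unless $\kappa=1$. If a table is unsound, this can be shown by a decision $(i,y)$, a view with which $\varphi_i$ satisfies the condition for $y$, and either the infeasibility of $y$ or a point dominating it. Checking such a witness takes at most $(b+1)q+2$ evaluations.

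Let $z$ also contain a purported witness against table $r-1$, and replace $\kappa$ in the outcome by a bit $\nu$ that equals $1$ if the witness is valid. Let $\bar w\prec w$ mean that

$$\bigl(\bar r=r\wedge f_u(\bar x)\lneq f_u(x)\bigr)\vee\bigl(\bar r=r+1\wedge\bar\nu=1\bigr).$$

Every table has outcomes, because $X_I\neq\emptyset$. Thus all outcomes of an unsound table are dominated. The outcomes of a sound table correspond exactly to $X_I$ and can be dominated only through the first clause. Hence the nondominated outcomes give $S$.

A cycle cannot use the first clause alone. It must therefore pass through all residues and leave a sound table by the second clause, which is impossible. □

To summarize, consider families $\mathcal F_n$ for which $\log|Y|$ and $\log|V|$ are polynomially bounded in $n$. We say that they have *compact reductions* if, for all $n$, $L$, and $h$, there is a reduction with $q$ and $m$ bounded by a fixed polynomial in $n+\log L$.

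**Corollary 4.1** *The families have compact transitive reductions if and only if all $(\mathcal F_n)_\alpha$ have exact conditions with polynomially many points. They have compact reductions if and only if all $(\mathcal F_n)_\alpha$ have random conditions with polynomially many points and error $1/2$.*

*Proof* Sufficiency follows from parts (a) of Theorems 3.1 and 4.1. For necessity, take $L=2^n$. Then $qm\le L/4$ for all large $n$, and parts (b) apply. For the finitely many remaining $n$, the members of $(\mathcal F_n)_\alpha$ themselves form an exact $|Y|$-point condition. □

## 5 Special Cases

The first special case of [9] has $f_u(x)=(f_a(x_u),f_b(x))$ and $f_l=(f_b,f_c)$. Take $a=f_b$. Every feasible response is efficient or dominated by an efficient one. Hence $\varphi\in\mathcal F_\alpha$ if and only if some feasible $y$ has $f_b\le\alpha$. This is an exact one-point condition, so this case falls under Theorem 3.1 with $q=1$.

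The next lemma gives lower bounds for arbitrary relations.

**Lemma 5.1** *Let $\psi^\circ\in\mathcal G$, and let $\psi_1,\dots,\psi_K\in\mathcal F\setminus\mathcal G$ each differ from $\psi^\circ$ at a single point, the $K$ points being distinct. If a $(q,m)$-reduction has the naming property of Lemma 4.2, then $qm>L/4$ or $q\ge3K/4$.*

*Proof* If $qm\le L/4$, Lemma 4.2 gives a random condition with error $1/4$. Each necessary $q$-point condition contains a view of $\psi^\circ$, and at least $K-q$ of the $\psi_j$ extend that view. Hence $1-q/K\le1/4$. □

The second special case of [9] has $f_u(x)=(f_a(x),f_b(x))$, $f_l=f_b$, and no upper-level decision. The most direct common extension of the two cases would allow one such problem for each upper-level decision. This extension has no small complete reduction.

**Proposition 5.1** *Let $\mathcal F$ contain all problems with $f_a,f_b\colon Y\to\{0,1,2\}$, all decisions feasible, $f_l=f_b$, and $a=(f_a,f_b)$. Every complete $(q,m)$-reduction for $f_u=(f_a,f_b)$ has $qm>L/4$ or $q\ge3|Y|/4$.*

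*Proof* Write the answers as pairs $(f_a,f_b)$. Let $\varphi_0\equiv(1,1)$ and $\psi^\circ\equiv(0,1)$. For $y\in Y$, let $\psi_y$ equal $(2,0)$ at $y$ and $(0,1)$ elsewhere. Restrict the family to these problems.

The only efficient response to $\psi_y$ has the value $(2,0)$, which does not dominate $(1,1)$. Hence $0$ is optimal if and only if no $\varphi_i$ equals $\psi^\circ$. By completeness, Lemma 5.1 applies with $\mathcal G=\{\psi^\circ\}$. □

In the rest of this section, we consider the unrestricted case with $Y=\{0,1\}^n$ and $n\ge2$. All decisions are feasible, and answers contain only objective values and attributes. We first show that one additional linear objective at the lower level can destroy reducibility. Cardinality-constrained submodular minimization is known to be hard in a related oracle sense [21].

**Proposition 5.2** *Let $g$ range over the submodular functions $Y\to\{0,\dots,n^2\}$.*

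*(a) If $f_l=g$, every $h$ has a complete transitive $(n^2+2,b)$-reduction.*

*(b) If $f_l(y)=(g(y),-|y|)$, there is a scalar $h$ for which every $(q,m)$-reduction has $qm>L/4$ or $q\ge\frac34\bigl(\binom{n}{\lfloor n/2\rfloor}-1\bigr)$.*

*Proof*

1. By Edmonds' theorem [22], $\min g-g(0)$ is the maximum of $\sum_j\min(v_j,0)$ over the base polytope of $g-g(0)$. This polytope has dimension at most $n-1$, and its vertices are the increment vectors of $g$ along the maximal chains. A maximizer $v$ is therefore a convex combination of at most $n$ such vectors.

   If $y$ minimizes $g$, take the view of $g$ on these chains and at $y$. It has at most $n^2+2$ points, and $y$ minimizes every submodular function extending it. These views form an exact condition, so Theorem 3.1(a) gives (a).

2. Let $g^\circ(y)=|y|(2n-|y|)$, which increases strictly with $|y|$. Fix $y^\circ$ with $|y^\circ|=\lfloor n/2\rfloor$; it is efficient for $(g^\circ,-|y|)$. The submodular inequalities on the two-dimensional faces of the cube hold for $g^\circ$ with slack $2$. Lowering $g^\circ$ by $1$ at one point $y\ne y^\circ$ with $|y|=|y^\circ|$ therefore preserves submodularity, and it makes $y^\circ$ dominated. Lemma 5.1, applied to the objective (3) for $y^\circ$, gives (b). □

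Finally, we separate the two kinds of reductions. *Descent* moves to a best neighbor in the cube, with a fixed tie-breaking rule, as long as this strictly improves the objective. Let $\mathcal M_n$ be the family of functions $f_l\colon Y\to\{0,\dots,n\}$ for which descent reaches a global minimizer from at least half of the starting points.

**Proposition 5.3** *Let $\mathcal F=\mathcal M_n$ and $L=2^n$. Every $h$ has a complete acyclic reduction with $q=O(n^3)$ and $m=O(n)$. There is a scalar $h$ for which every transitive reduction has $qm\ge2^{n-1}$.*

*Proof*

1. To test $y$, choose a random starting point and require $f_l(y)$ to be at most the value reached by descent. There are at most $n$ moves, so the test reads at most $(n+1)^2$ points. The condition is necessary and has error $1/2$. Since $b=O(n)$, Proposition 4.1 gives the first claim.

2. Any fixed $y$ minimizes the constant function $1\in\mathcal M_n$. Consider a view of this function with fewer than $2^{n-1}$ points. The function equal to $1$ at these points and at $y$, and to $0$ elsewhere, extends the view. It belongs to $\mathcal M_n$ because at least half of all points minimize it, but $y$ does not. Hence an exact condition needs at least $2^{n-1}$ points. By Theorem 3.1(b), a transitive reduction for (3) has $qm\ge L$ or $q\ge2^{n-1}$. □

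## 6 Continuous Data

We now consider a single lower-level problem with exact real data. Let $X\subset\mathbb R^n$ be nonempty and compact, and let $f_l$ be continuous. We give the leader one additional variable $\tau\in[0,1]$ that does not enter the lower level, so that (1) becomes

$$\min f_u(x,\tau)\quad\text{subject to}\quad(x,\tau)\in X_I\times[0,1]. \tag{5}$$

A *σ-compact reformulation* of (5) consists of a σ-compact set $Z\subset\mathbb R^k$, a σ-compact relation ${\prec}\subset Z\times Z$, and a continuous map taking $N(Z,\prec)$ onto the efficient set of (5). This covers all sets and relations given by integrality constraints and finite logical combinations of equations and inequalities between continuous functions on Euclidean space. Transitivity is not assumed.

We use the following classical facts [23]. An *analytic* set is a continuous image of a Polish space, and every nonempty one is a continuous image of $\mathbb N^{\mathbb N}$. Continuous images of Borel subsets of Euclidean spaces are analytic. There is an analytic subset of $[0,1]$ whose complement is not analytic. By Hurewicz's theorem, every Polish space that is not σ-compact has a closed subset homeomorphic to $\mathbb N^{\mathbb N}$.

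We also use Whitney's theorem that every closed subset of a Euclidean space is the zero set of a nonnegative $C^\infty$ function. Bolte et al. [11] used it to construct irregular bilevel value functions and noted that non-Borel sets can arise in bilevel optimization.

**Theorem 6.1** *The following statements are equivalent:*

*(a) There is a continuous function $G\colon X\times\mathbb R^d\to\mathbb R$, for some $d$, such that $x\in X_I$ if and only if $G(x,\lambda)=0$ for some $\lambda$.*

*(b) For every continuous $f_u$, problem (5) has a σ-compact reformulation whose relation is the Pareto order of $f_u$.*

*(c) For every $C^\infty$ function $f_u\colon\mathbb R^{n+1}\to\mathbb R^3$, problem (5) has a σ-compact reformulation.*

*Proof*

1. If (a) holds, take $Z=\{(x,\tau,\lambda):G(x,\lambda)=0\}$ to obtain (b). Clearly, (b) implies (c).

2. If $X_I$ is a union of compact sets $K_j$, then the distance to the closed set $\bigcup_jK_j\times\{j\}$ is a function $G$ as in (a). It remains to show that (c) fails if $X_I$ is not σ-compact.

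3. The set $X\setminus X_I$ is a projection of the σ-compact set of pairs satisfying the first clause of (2). Thus $X_I$ is a $G_\delta$ set and hence Polish. If it is not σ-compact, it has a relatively closed subset $P$ homeomorphic to $\mathbb N^{\mathbb N}$. Shrinking $P$, we may choose $x^\circ\in X_I\setminus P$.

   Let $\gamma\colon P\to[0,1]$ be continuous and such that $[0,1]\setminus\gamma(P)$ is not analytic. Let $\Gamma$ be the closure of its graph in $\mathbb R^{n+1}$. Since $P$ is closed in $X_I$, the set $\Gamma\cap(X_I\times[0,1])$ is the graph itself. Choose a smooth $\eta\ge0$ with zero set $\Gamma\cup(\{x^\circ\}\times[0,1])$, and put
$$f_u(x,\tau):=\bigl(\eta(x,\tau)+\tau,\ \eta(x,\tau)-\tau,\ -\|x-x^\circ\|^2\bigr).$$

4. The value at $(x^\circ,\tau)$ is $(\tau,-\tau,0)$. A feasible point $(\bar x,\bar\tau)$ dominates it if and only if $\eta(\bar x,\bar\tau)=0$, $\bar\tau=\tau$, and $\bar x\ne x^\circ$. Hence $(x^\circ,\tau)$ is efficient if and only if $\tau\notin\gamma(P)$, and the efficient set is not analytic.

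   In a σ-compact reformulation, however, the dominated points form a σ-compact set. Thus $N(Z,\prec)$ is Borel, and its continuous image is analytic. Therefore, (c) fails. □

The statements can fail for smooth data. Let $X=[0,1]^2$, and let $\rho_1,\rho_2,\dots$ enumerate the rationals in $[0,1]$. Take $f_l=(\eta_0(x),x_l)$, where the smooth function $\eta_0\ge0$ vanishes exactly on $[0,1]\times\{1\}$ and at the points $(\rho_j,1-1/j)$. Then $(x_u,1)\in X_I$ if and only if $x_u$ is irrational. By Baire's theorem, $X_I$ is not σ-compact, so (a) fails.

## 7 Conclusion

We characterized, in a finite black-box model, the families of bilevel multiobjective problems that a pairwise dominance relation can reduce to a single level. Transitive relations correspond to exact optimality conditions and arbitrary relations to randomized ones. Giving up transitivity can save exponentially many evaluations, even if acyclicity is retained. For continuous data on compact sets and a leader with one additional variable, σ-compact reformulations exist for all upper-level objectives exactly when a continuous multiplier condition exists.

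The black-box lower bounds assume that the lower-level problems at different upper-level decisions can be chosen independently. They do not apply to classes in which these problems are tied together by one short formula. The random tables of Theorem 4.1 are shown to exist, but we have not described them succinctly. It also remains to characterize the transitive relations that may make further evaluations during a comparison, and to test relation (4) in numerical methods.
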